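# Local and Global Self-Supervised Losses Coincide in Orthonormal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zihan, Delrocq, Gerstner and Bellec (2026) proved that, in a deep linear network with orthonormal weights, local self-supervised learning (local-SSL) has the same gradients as end-to-end backpropagation (global BP-SSL). Their proof computes the two gradients and matches them. We give a proof in which nothing is differentiated: as functions of the weight matrix being updated, the two losses are identical. The same few lines cover fixed and trainable projections, both contrastive loss types and every batch size. The argument also applies at the kink of the CLAPP hinge loss, where the original gradient formulas are undefined.

## 1. Introduction

Backpropagation (BP) sends errors through a backward pathway with no clear counterpart in the brain. Local-SSL rules such as CLAPP (Illing et al., 2021) and Forward-forward (Hinton, 2022) avoid this pathway by giving each layer its own loss. One would not expect such a layer to follow the gradient of a loss placed several layers above it. Yet the main theorem of Zihan et al. (2026, Theorem 3.1) states that it does so exactly when the network is linear and its weight matrices are orthonormal.

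We ask two questions: (1) Can this equality be proved without computing either gradient? (2) Which hypotheses does it need? This note contributes the following.

- *Simpler proof:* The local and global losses are the same function of the updated weights, so their gradients agree (Theorem 3.1). The proof needs no lemma and no outside result.
- *Non-smooth losses:* With a trainable projection, the common gradient exists for every convex loss, including the hinge (Proposition 3.2).
- *Extensions:* Comparing losses also handles direct feedback, widening layers and normalization (Sections 3.2 and 3.3).

The first item is the purpose of the note and does not depend on the other two.

## 2. State of the Art

**The original proof.** The only earlier proof we know is that of Zihan et al. (2026). They derive the local and backpropagated gradients with respect to the activities, treating the optimal projections as constants. They reduce the equality of weight gradients to a conjugation relation between these projections. They check that relation directly in the fixed case, and by strict convexity and a change of variables in the trainable case. An appendix repeats the argument for batches.

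The change of variables, equation (4) below, is theirs. They apply it at the current weights to locate a minimizer. Our observation is that it holds for *every* value of the updated matrix, orthonormal or not, and that the rest of the argument can then be removed (Table 1).

**Table 1. Steps in the two proofs of Theorem 3.1.**

| Step | Original | Here |
|---|---|---|
| Formulas for the local and backpropagated gradients | yes | no |
| Differentiating through a minimum (envelope theorem) | implicit | no |
| Passing from activity gradients to weight gradients | yes | no |
| Uniqueness and identification of the minimizer | yes | no |
| Separate arguments for fixed and trainable projections | yes | no |
| Orthonormal change of variables | yes | yes |

**Related ideas.** Orthogonal linear networks were studied by Saxe et al. (2014), and Ablin (2020) showed that under Riemannian gradient descent they train like a single layer. Rotation invariance of losses built from inner products is well known; see Rubbi et al. (2026) in the context of local learning. Minimizing out a linear head is the variable projection idea of Golub and Pereyra (1973), applied to neural networks by, among others, Galashov et al. (2025). Section 3.2 uses the standard representer argument (Schölkopf et al., 2001) with a product kernel, as in Abernethy et al. (2006). Appendix A uses the argument of Danskin (1967).

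## 3. Local-SSL and global BP-SSL differentiate the same function

We use the model of Zihan et al. (2026). A linear network has $L$ layers of $n$ neurons, with activities $z^l=W^lz^{l-1}$. A square matrix $W$ is *orthonormal* if $W^\top W=I$.

A batch provides $m$ pairs $(z_\mu^l,c_\mu^l)$, each made of a positive or negative activity and its reference vector. References are themselves activities of the network, so $c^l=W^lc^{l-1}$. Forward-forward takes $c^l=z^l$, and CLAPP takes the activity for another view of the positive image. When $W^l$ varies, the references may either follow it or be *detached*, that is, held at their current values in all layers. Under both conventions, for every value of $W^l$,

$$
z_\mu^L=Rz_\mu^l,\qquad c_\mu^L=Rc_\mu^l,\qquad\text{where } R=W^L\cdots W^{l+1}. \tag{1}
$$

A projection matrix $B$ gives each pair the score $s_\mu=z_\mu^{l\top}Bc_\mu^l$. The loss of layer $l$ is

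$$
\mathcal L^l(B)=F(s_1,\dots,s_m)+\lambda\|B\|_F^2,
\qquad
\mathcal L^l_*=\min_{B\in\mathcal S}\mathcal L^l(B). \tag{2}
$$

The search space is $\mathcal S=\{I\}$ for a fixed projection and $\mathcal S=\mathbb R^{n\times n}$ for a trainable one. The function $F$ is the sum over the batch of

$$
f(s_{\rm pos}-s_{\rm neg})\quad\text{(type 1)}\qquad\text{or}\qquad f(s_{\rm pos})+f(-s_{\rm neg})\quad\text{(type 2)}.
$$

We take $f:\mathbb R\to\mathbb R$ convex and $\lambda>0$, so the minimum is attained at a single matrix $B_*^l$. Global BP-SSL uses the loss of the last layer, $\mathbf L=\mathcal L^L$ and $\mathbf L_*=\mathcal L_*^L$.

### 3.1 Exact equivalence without computing gradients

**Theorem 3.1.** *Let $W^{l+1},\dots,W^L$ be orthonormal, and let the projection be fixed or trainable. Then $\mathcal L_*^l$ and $\mathbf L_*$ are the same function of $W^l\in\mathbb R^{n\times n}$. In particular,*

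$$
\text{(local-SSL)}\quad
\frac{\partial\mathcal L_*^l}{\partial W^l_{ij}}
=
\frac{\partial\mathbf L_*}{\partial W^l_{ij}}
\quad\text{(global BP-SSL)}, \tag{3}
$$

*and each side exists whenever the other does.*

*Proof.* The matrix $R$ is orthonormal and does not involve $W^l$. Since $(Rz)^\top B(Rc)=z^\top(R^\top BR)c$ and $\|B\|_F=\|R^\top BR\|_F$, equation (1) gives

$$
\mathbf L(B)=\mathcal L^l(R^\top BR)\qquad\text{for all } B \text{ and all } W^l. \tag{4}
$$

As $B$ runs through $\mathcal S$, so does $R^\top BR$. Taking minima gives $\mathbf L_*=\mathcal L_*^l$ for all $W^l$. ∎

When all weight matrices are orthonormal, (3) holds in every layer. This is the theorem of Zihan et al., including its batched version.

*Comments:*

(i) One may also read (3) with the projections *frozen* at their optimal values during differentiation, as in the original formulas and simulations. Equation (4) covers this reading too. At the current weights it shows that $R^\top B_*^LR$ minimizes $\mathcal L^l$, so this matrix is $B_*^l$. With $B=B_*^L$ held fixed, (4) then says that the two frozen losses are the same function of $W^l$.

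(ii) The proof uses no property of $F$. With an infimum in (2), it applies to any function of the scores, convex or not. It also applies to any search space preserved by $B\mapsto R^\top BR$.

(iii) The relation $c^L=Rc^l$ is used tacitly in the original proof, and it cannot simply be dropped. Take $n=1$, $L=2$, $W^1=W^2=B=1$ and $f(x)=-x$, with unrelated fixed references $c^1=1$ and $c^2=-1$. The local and global derivatives in $W^1$ are then $z^0_{\rm neg}-z^0_{\rm pos}$ and its negative.

**Non-smooth losses.** The original formulas contain $f'$ at the optimal scores. For the CLAPP hinge $f(x)=\max(0,1-x)$, optimizing $B$ can place these scores exactly at the kink. For example, with $z^l_{\rm pos}=c^l=e_1$ and $z^l_{\rm neg}=e_2$, the type 2 loss is

$$
\max(0,1-B_{11})+\max(0,1+B_{21})+\lambda\|B\|_F^2 .
$$

For $\lambda\le 1/2$ its minimizer has $B_{11}=1$ and $B_{21}=-1$, so $f'$ is undefined in both terms. Theorem 3.1 is unaffected, and the gradients in (3) still exist.

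**Proposition 3.2.** *Let the projection be trainable and $W^l$ orthonormal. For every convex $f$, the function $\mathcal L_*^l$ is differentiable at $W^l$, with gradient $-2\lambda PW^l$. Here $P=B_*^lB_*^{l\top}$ if the references are detached, and $P=B_*^lB_*^{l\top}+B_*^{l\top}B_*^l$ otherwise.*

See Appendix A for the proof. For a fixed or frozen projection, the gradient exists by the chain rule whenever $F$ is differentiable at the current scores.

### 3.2 Direct feedback and widening layers

There is a second route to (3), which does not use the change of variables (4): the minimized loss depends on the activities only through their inner products.

This route also covers direct feedback, in which layer $l$ uses the references $c_\mu^L$ in place of $c_\mu^l$. For square weights, that case is Corollary 3.2 of Zihan et al. (2026). Here we also let the width grow with depth, with $B$ sized accordingly.

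**Theorem 3.3.** *Suppose that $W^{k\top}W^k=I$ for all $k>l$, with $W^k$ possibly rectangular. Then (3) holds. For a trainable projection, it also holds with direct feedback.*

*Proof.* The map $R$ in (1) preserves inner products. For $B=I$ the scores are inner products and the penalty is constant, so the two losses differ by a constant.

For a trainable projection, $s_\mu$ is the Frobenius inner product of $B$ with $z_\mu c_\mu^\top$. The component of $B$ orthogonal to these $m$ matrices changes no score and only adds to the penalty. We may therefore take $B=\sum_\mu\alpha_\mu z_\mu c_\mu^\top$, and the minimized loss equals

$$
\min_{\alpha\in\mathbb R^m}\;F(K\alpha)+\lambda\,\alpha^\top K\alpha,
\qquad
K_{\mu\nu}=(z_\mu^\top z_\nu)(c_\mu^\top c_\nu).
$$

For every $W^l$, the matrix $K$ is the same whether it is built from $(z^l,c^l)$, $(z^l,c^L)$ or $(z^L,c^L)$. The three losses are thus the same function of $W^l$. ∎

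### 3.3 Normalized activities

Zihan et al. (2026) leave open whether their theorem survives the normalization used in Forward-forward. For division by the Euclidean norm, the answer depends on where the loss is read. Let $a^k=W^kz^{k-1}$ and $z^k=a^k/\|a^k\|$, with references propagated in the same way and all vectors nonzero.

**Proposition 3.4.** *Let all weight matrices be orthonormal, and let $l<L$.*

*(a) If the scores use the normalized vectors, then (3) holds.*

*(b) If the scores are the Forward-forward goodness values $\|a_\mu^l\|^2$ and $f(x)=-x$, then the global gradient is zero and (3) fails in general.*

*Proof.* For every $W^l$ near its current value, $z^l$ and $c^l$ are unit vectors. Orthonormal layers preserve their length, so the later normalizations do nothing. Hence (1) holds, and the proof of Theorem 3.1 gives (a).

It also follows that $\|a_\mu^L\|^2=1$ for all such $W^l$, so the global loss in (b) is constant. For one positive and one negative sample, the local gradient is

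$$
-2W^l\big(z^{l-1}_{\rm pos}z^{l-1\,\top}_{\rm pos}-z^{l-1}_{\rm neg}z^{l-1\,\top}_{\rm neg}\big),
$$

which is nonzero unless $z^{l-1}_{\rm pos}=\pm z^{l-1}_{\rm neg}$. Detaching one factor of $a^\top a$ only halves both gradients. ∎

## 4. Discussion

Local-SSL matches global BP-SSL in orthonormal linear networks because the upper layers only change the orthonormal basis, and the minimized loss does not depend on that basis. Neither the shape of $f$ nor the form of the update plays a role.

Like the original theorem, the result concerns one update at the current weights. By Proposition 3.2, a gradient step of size $\eta>0$ with a trainable projection replaces $W^l$ by $(I+2\eta\lambda P)W^l$, which is not orthonormal unless $B_*^l=0$. We therefore make no claim about whole training trajectories, nor about ReLU networks.

## References

Abernethy, J., Bach, F., Evgeniou, T., and Vert, J.-P. Low-rank matrix factorization with attributes. arXiv:cs/0611124, 2006.

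Ablin, P. Deep orthogonal linear networks are shallow. arXiv:2011.13831, 2020.

Danskin, J. M. *The Theory of Max-Min and its Application to Weapons Allocation Problems.* Springer, 1967.

Galashov, A., Da Costa, N., Xu, L., Hennig, P., and Gretton, A. Closed-form last layer optimization. arXiv:2510.04606, 2025.

Golub, G. H. and Pereyra, V. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10(2):413–432, 1973.

Hinton, G. The forward-forward algorithm: Some preliminary investigations. arXiv:2212.13345, 2022.

Illing, B., Ventura, J., Bellec, G., and Gerstner, W. Local plasticity rules can learn deep representations using self-supervised contrastive predictions. *NeurIPS*, 2021.

Rubbi, F., Garau, N., Conci, N., Yildirim, K. S., and Iacca, G. Locality and redundancy: Attempts at learning without end-to-end back-propagation. arXiv:2612.09117, 2026.

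Saxe, A. M., McClelland, J. L., and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

Schölkopf, B., Herbrich, R., and Smola, A. J. A generalized representer theorem. *COLT*, 2001.

Zihan, W. S., Delrocq, A., Gerstner, W., and Bellec, G. Can local learning match self-supervised backpropagation? *ICML*, 2026. arXiv:2601.21683.

## Appendix A. Proof of Proposition 3.2

We move the dependence on $W^l$ out of $F$ and into the smooth penalty.

Let $W_0$, $z_\mu$, $c_\mu$ and $B_*$ be the current weights, activities, references and optimal projection of layer $l$. Write nearby weights as $W^l=M^{-1}W_0$ with $M$ near $I$, so that the activities become $M^{-1}z_\mu$. Substitute $B=M^\top A$ if the references are detached, and $B=M^\top AM$ otherwise. In both cases the scores become $z_\mu^\top Ac_\mu$, so

$$
\mathcal L_*^l=v(M):=\min_A\;\big[g(A)+h(M,A)\big].
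$$

Here $g(A)=F\big((z_\mu^\top Ac_\mu)_\mu\big)$ is convex, continuous and independent of $M$. The penalty $h(M,A)$ is the polynomial $\lambda\|M^\top A\|_F^2$ or $\lambda\|M^\top AM\|_F^2$, respectively.

Let $A_M$ be the minimizer. For $M$ near $I$ we have $h(M,A)\ge\frac\lambda2\|A\|_F^2$. Moreover, $g$ lies above an affine function and $v(M)\le g(0)$. Hence $A_M$ stays bounded. By continuity, every limit point of $A_M$ as $M\to I$ minimizes $g+h(I,\cdot)$. That function is strictly convex, so $A_M\to B_*$.

Using each minimizer as a candidate in the other problem gives

$$
h(M,A_M)-h(I,A_M)\;\le\;v(M)-v(I)\;\le\;h(M,B_*)-h(I,B_*).
$$

Since $h$ is a polynomial and $A_M\to B_*$, both bounds equal $\langle\nabla_Mh(I,B_*),\,M-I\rangle+o(\|M-I\|_F)$. Expanding the square gives $\nabla_Mh(I,B_*)=2\lambda P$. So $v$ is differentiable at $I$, with gradient $2\lambda P$.

Finally, $W^l=W_0+E$ corresponds to $M=I-EW_0^\top+O(\|E\|_F^2)$. The first-order change of $\mathcal L_*^l$ is therefore

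$$
-2\lambda\langle P,\,EW_0^\top\rangle=\langle-2\lambda PW_0,\,E\rangle .\qquad ∎
$$
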